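# Class-prior Estimation Is No Harder than Detecting the Negative Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class prior of an unlabeled dataset can be identified from additional positive samples when some *anchor set* carries positive data but no negative data. We study how fast the prior can be estimated, and at what computational cost. For an arbitrary family of anchor sets we prove a dichotomy: the minimax error from $n$ samples either equals $1/2$ for every $n$, or has exact order $n^{-1/2}$. The second case occurs as soon as a purely negative sample can be told from a purely positive one. The same principle holds computationally: every efficient statistical query test for this detection problem yields an efficient estimator with the parametric rate. The main tool is a nonconvex matching objective for which stationary points suffice. For log-concave positive data in $\mathbb R^d$ and arbitrary negative data, we obtain error $\varepsilon$ in polynomial time from $\tilde O(d^{k/2}/\varepsilon^2)$ samples, where $k$ is the degree of a polynomial in a few linear forms that certifies the anchor. For Gaussian positive data, low-degree and statistical query lower bounds match this exponent.

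## 1 Introduction

Let a positive dataset and an unlabeled dataset be drawn independently as
$$\mathcal X=\{x_i\}_{i=1}^n\overset{\text{i.i.d.}}{\sim}P,\qquad \mathcal X'=\{x'_i\}_{i=1}^n\overset{\text{i.i.d.}}{\sim}U=\pi P+(1-\pi)N .$$
The class-conditional distributions $P$ and $N$ are unknown. The task is to estimate the class prior $\pi$, which is needed to train a classifier from such data. For datasets of unequal size, $n$ is the smaller size.

The standard condition that identifies $\pi$ is the existence of an *anchor set* $A$, with $P(A)>0$ and $N(A)=0$. Then $\pi=U(A)/P(A)$, but $A$ is unknown.

Searching a VC class for $A$ gives a root-$n$ rate up to a logarithm (Blanchard et al., 2010; Scott, 2015), at a cost exponential in the dimension. Convex matching methods are efficient, but their guarantees are weaker. The root-$n$ bounds of du Plessis et al. (2016) concern a surrogate objective rather than $|\hat\pi-\pi|$. The kernel method of Ramaswamy et al. (2016) is consistent under the anchor condition, but its rate requires further assumptions.

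In this paper, we first give a polynomial-time estimator that attains the rate $n^{-1/2}$ under the anchor condition of Scott (2015) alone. We then show that, for every family of anchor sets, estimating $\pi$ at this rate is equivalent to distinguishing $\pi=0$ from $\pi=1$. We further show that this reduction preserves computational efficiency for statistical query tests. Finally, we analyze the dependence on the dimension. For halfspace anchors, the exponent jumps each time the threshold crosses the largest zero of a Hermite polynomial (Table 1).

**Table 1.** Samples for error $\varepsilon$ with Gaussian positive data and a halfspace anchor of fixed mass $\gamma$. Logarithms are omitted and endpoints are rounded.

| Anchor mass $\gamma$ | Exhaustive search | Polynomial time (this paper) | Low-degree and statistical query lower bound (this paper) |
|---|---|---|---|
| $(0.159,\ 0.5)$ | $d/\varepsilon^2$ | $d^{3/2}/\varepsilon^2$ | $d^{3/2}/\varepsilon^2$ |
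| $(0.042,\ 0.159)$ | $d/\varepsilon^2$ | $d^{5/2}/\varepsilon^2$ | $d^{5/2}/\varepsilon^2$ |
| $(0.0098,\ 0.042)$ | $d/\varepsilon^2$ | $d^{7/2}/\varepsilon^2$ | $d^{7/2}/\varepsilon^2$ |

## 2 Class-prior estimation via rectified matching

We first locate the bias of convex matching and then remove it. We write $Pf=\int f\,\mathrm dP$, and $\hat P,\hat U$ for the empirical measures.

### 2.1 Over-estimation by convex matching

Up to a term free of $q$, the dual form of the penalized $L_1$-distance of du Plessis et al. (2016) is $\sup_q\{\theta Pq-Uq_+\}$. Over a cone of models $q$, this supremum vanishes until $\theta$ reaches
$$\inf_{Pq>0}\frac{Uq_+}{Pq}=\inf_{Pq>0}\frac{\pi Pq_++(1-\pi)Nq_+}{Pq}.$$
For $0<\pi<1$, the ratio equals $\pi$ only if $q\ge0$ $P$-a.s. and $q\le0$ $N$-a.s. The model must therefore vanish where the classes overlap. If the overlap has positive volume, no nonzero polynomial or Gaussian kernel model does so.

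### 2.2 Rectified matching

We drop the requirement $q\ge0$. Call $q^*$ a *certificate* if
$$q^*\le0\quad N\text{-a.s.},\qquad Pq^*\ge2 .$$
The constant $2$ only fixes the scale. To use a certificate, we rectify the model on both datasets with the convex function
$$\psi(u)=\begin{cases}0&u\le0,\\ u^2/2&0\le u\le1,\\ u-1/2&u\ge1.\end{cases}$$
Every certificate satisfies $U\psi(q^*)=\pi P\psi(q^*)$ exactly.

Let $\mathcal Q$ be a convex class of functions, and put
$$\hat{\mathcal Q}=\{q\in\mathcal Q:\hat Pq\ge1\},\qquad J_\theta(q)=\hat U\psi(q)-\theta\hat P\psi(q).$$
The objective $J_\theta$ is nonconvex, and we do not try to minimize it globally. For each $\theta\in\{0,1/n,\dots,1\}$, we find any approximate stationary point $q_\theta\in\hat{\mathcal Q}$, meaning that
$$(\hat U-\theta\hat P)\big[\psi'(q_\theta)(q_\theta-q)\big]\le1/n\qquad\text{for all }q\in\hat{\mathcal Q}.\tag{1}$$
The estimate is
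$$\hat\pi=\min\Big\{1,\ \min_\theta\frac{\hat U\psi(q_\theta)}{\hat P\psi(q_\theta)}\Big\},\tag{2}$$
with $\hat\pi=1$ if $\hat{\mathcal Q}$ is empty.

### 2.3 Computation

The Frank–Wolfe method finds $q_\theta$ (cf. Lacoste-Julien, 2016). Suppose that all $q\in\mathcal Q$ are bounded by $H\ge1$ on the data. Checking (1) is a linear optimization over $\hat{\mathcal Q}$. If some $q$ violates (1), a step of length $\lambda=1/(4nH^2)$ toward $q$ decreases $J_\theta$ by at least
$$\lambda/n-2\lambda^2H^2=1/(8n^2H^2).$$
Since $|J_\theta|\le H$, at most $16n^2H^3$ steps are needed.

For the efficient estimators below, each step is a linear, second-order cone or semidefinite program of polynomial size. As is customary, we treat such programs as solved exactly. An additive error of $1/(2n)$ changes only the constant in the number of steps.

## 3 Theoretical analysis

Section 3.1 bounds the estimation error of (2). Section 3.2 reduces estimation to detection, and Section 3.3 treats the dependence on the dimension. The proofs are collected in Appendix A. Some classes $\mathcal Q$ are built from auxiliary positive samples. These are obtained by splitting $\mathcal X$, which affects only constants.

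### 3.1 Estimation error

Give each unlabeled point its latent label, and let $\bar\pi$ be the fraction of positive labels. Let $\hat N$ put mass $1/n$ on each negative point. Then
$$\hat U=\bar\pi\hat P+\hat N+\mu,$$
where the signed measure $\mu$ involves only positive points. Since $\bar\pi$ lies on the grid of Section 2.2, one of the objectives is $J_{\bar\pi}(q)=\hat N\psi(q)+\mu\psi(q)$. This is a convex function plus noise, and its convex part vanishes at every certificate.

**Lemma 1.** *For any $q^*\in\hat{\mathcal Q}$, let*
$$\Delta_1=\sup_{q\in\mathcal Q}|\mu\psi(q)|,\qquad \Delta_2=\sup_{q\in\mathcal Q}\big|\mu\big[\psi'(q)q^*-\psi'(q)^2/2\big]\big| .$$
*Then $-2\Delta_1\le\hat\pi-\bar\pi\le2\Delta_2+2\hat N\psi(q^*)+2/n$.*

With independent uniform signs $\xi_i$, define the Rademacher complexity on the positive data by
$$\mathfrak R_n(\mathcal Q)=\mathbb E\sup_{q\in\mathcal Q}\Big|\frac1n\sum_{i=1}^n\xi_iq(x_i)\Big|.$$

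**Theorem 1 (Estimation error of $\hat\pi$).** *Fix $\mathcal Q$ and $B\ge1$. Let $q^*\in\mathcal Q$ depend at most on the labels and the negative points. Let $\mathcal E$ be the event that $\hat Pq^*\ge1$ and that $|q^*|\le B$ at all positive points of both datasets. Then*
$$\mathbb E|\hat\pi-\pi|\le24B\,\mathfrak R_n(\mathcal Q)+\frac3{\sqrt n}+2\,\mathbb E\hat N\psi(q^*)+\Pr(\mathcal E^c).$$

For a certificate, the third term is zero, and Chebyshev's inequality gives $\Pr(\hat Pq^*<1)\le P(q^*)^2/n$. Theorem 1 uses no concentration property of the negative class. Its third term also covers approximate anchors.

**Corollary 1 (Kernel models).** *Consider a kernel bounded by one. Suppose that some $h$ in the unit ball of its reproducing kernel Hilbert space satisfies $h\le Ph-\tau$ $N$-a.s., where $0<\tau\le1$. Given $\tau$, a polynomial-time estimator achieves*
$$\mathbb E|\hat\pi-\pi|\le C\tau^{-2}n^{-1/2}$$
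*with an absolute constant $C$. For a Gaussian kernel on $\mathbb R^d$, such $h$ and $\tau$ exist whenever $\operatorname{supp}P\not\subseteq\operatorname{supp}N$.*

The last condition is the anchor condition of Scott (2015).

### 3.2 From detection to estimation

An *anchor model* $\mathcal M$ is any nonempty set of pairs $(P,A)$, where $P$ is a distribution on a common measurable space and $A$ is a measurable proper subset. Its instances are all triples $(P,N,\pi)$ with $\pi\in[0,1]$ and $N(A)=0$ for some $(P,A)\in\mathcal M$. The negative class is otherwise unrestricted. The minimax error is
$$r_n(\mathcal M)=\inf_{\hat\pi}\sup_{(P,N,\pi)}\mathbb E|\hat\pi-\pi| .$$
Guessing $1/2$ shows that $r_n\le1/2$.

We call $\mathcal M$ *detectable* if there are $m\ge1$, $a>0$ and a $[0,1]$-valued statistic $T$ of $2m$ points such that, for all instances,
$$(P^m\otimes P^m)T-(P^m\otimes N^m)T\ge2a.\tag{3}$$
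In other words, some test distinguishes $\pi=1$ from $\pi=0$ with a fixed advantage.

**Theorem 2 (Dichotomy of minimax rates).** *If $\mathcal M$ is not detectable, then $r_n(\mathcal M)=1/2$ for every $n$. If $\mathcal M$ is detectable, then for every $n$,*
$$\frac c{\sqrt n}\le r_n(\mathcal M)\le\frac{C(m,a)}{\sqrt n},$$
*where $c>0$ is an absolute constant.*

Theorem 2 gives the minimax rate of every anchor model, with no assumption on VC dimension, smoothness or knowledge of $P$. Rates such as $n^{-1/3}$, or even $\sqrt{\log n/n}$, never occur.

The natural models for the proof are obtained by fixing all but one argument of $T$ at data points. There are polynomially many of them, which would cost a factor $\sqrt{\log n}$. The next lemma avoids this loss. Let $R=(\hat P+\hat U)/2$ be the pooled empirical measure, and put $\Gamma(\nu)=(\hat P^m\otimes\nu^m)T$.

**Lemma 2.** *There are $C=C(m,a)\ge1$ and a compact, convex, symmetric set $\mathcal B$ of functions on the pooled sample, determined by $T$, $a$ and $R$, such that:*

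1. *$|\hat Pf|\le2$ for all $f\in\mathcal B$;*
2. *$\mathbb E_\xi\sup_{f\in\mathcal B}|\frac1n\sum_i\xi_if(x_i)|\le C/\sqrt n$;*
3. *$|\Gamma(\hat P)-\Gamma(\nu)|\le a/2+C\max_{f\in\mathcal B}(\hat P-\nu)f$ for every distribution $\nu$ on the pooled sample.*

The estimator behind Theorem 2 need not be efficient, so we now take computation into account. A *statistical query* (SQ) algorithm with tolerance $\tau\le1$ adaptively chooses $[0,1]$-valued functions $\phi$. It receives $P\phi$ and $U\phi$ up to arbitrary errors of size at most $\tau$ (Kearns, 1998). An *SQ test* for $\mathcal M$ is a possibly randomized SQ algorithm that outputs $\pi$ with probability at least $2/3$ on every instance with $\pi\in\{0,1\}$.

**Theorem 3 (Efficient detection implies efficient estimation).** *Suppose that $\mathcal M$ has an SQ test with $M$ queries of tolerance $\tau$. If $n\ge CM\tau^{-4}\log(2M)\log(2n)$, there is an estimator satisfying, on every instance,*
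$$\mathbb E|\hat\pi-\pi|\le\frac{C}{\tau^2}\sqrt{\frac{\log(2M)}n}.$$
*Here $C$ is an absolute constant. The estimator runs the test $O(\tau^{-2}\log n)$ times, evaluates its queries on the data, and otherwise takes time polynomial in $n$.*

Thus a test run at one fixed tolerance suffices to estimate $\pi$ to every accuracy.

Theorem 3 cannot extend to all efficient tests unless learning parity with noise is easy. Let $P$ be uniform on $\mathbb F_2^d$, and let the anchors be the complements of hyperplanes. Gaussian elimination detects $\pi=0$, whereas $\pi=1/2$ includes parity with noise rate $1/4$.

### 3.3 Dependence on the dimension

Polynomials of degree $k$ have about $d^k$ coefficients. When the certificate depends on a few unknown directions, a semidefinite model needs only the square root of this number of samples.

**Theorem 4 (Log-concave positive data).** *Fix integers $k\ge2$ and $r\ge1$, and a number $\kappa$. There is an estimator, running in time polynomial in $n$ and $d$, with the following property. Let $P$ have an unknown log-concave density on $\mathbb R^d$, and let $N$ be arbitrary. Suppose that some certificate $q^*$ with $P(q^*)^2\le\kappa$ is a polynomial of degree at most $k$ in $r$ linear forms. Then, for $n\ge3$ and a constant $C=C(k,r,\kappa)$,*
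$$\mathbb E|\hat\pi-\pi|\le C(\log n)^C\sqrt{d^{k/2}/n}.$$

**Corollary 2 (Halfspace anchors).** *For each $\gamma\in(0,1)$ there are $k$ and $\kappa$ such that Theorem 4 applies, with $r=1$, whenever $P$ has a log-concave density and some halfspace of $P$-mass at least $\gamma$ is an anchor.*

For the lower bounds, let $P=\mathcal N(0,I_d)$ and fix a Borel set $A_0\subset\mathbb R^r$. Consider the anchors $\{x:V^\top x\in A_0\}$, where $V\in\mathbb R^{d\times r}$ has orthonormal columns. We say that $A_0$ has *order* $k$ if:

- some polynomial of degree $k$ is nonpositive outside $A_0$ and has positive Gaussian mean;
- no nonzero polynomial of lower degree is nonpositive a.e. outside $A_0$ and has nonnegative Gaussian mean.

The first condition makes Theorem 4 applicable. The second gives the matching bounds.

**Theorem 5 (Computational lower bounds).** *Let $A_0$ have order $k\ge2$. There is $c=c(A_0)>0$ such that the following hold in this anchor model.*

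*(a) Suppose that an estimator is a sum of square-integrable functions, each depending on $\mathcal X$ and at most $D$ unlabeled points. This includes all polynomials of degree $D$. Its worst-case root mean squared error is at least*
$$c\min\Big\{1,\sqrt{d^{k/2}/(nD^{k/2-1})}\Big\}.$$

*(b) Every SQ estimator with $M$ queries of tolerance $n^{-1/2}$ has, on some instance and with probability at least $1/3$, error at least*
$$c\min\Big\{1,\sqrt{d^{k/2}/(n\log^{k/2}(2M))}\Big\}.$$

For $D=\operatorname{polylog}(n)$ and $M=\operatorname{poly}(n)$, Theorems 4 and 5 agree in both $d$ and $n$, up to logarithms. The lower bounds are unconditional for these two classes of algorithms. For general polynomial-time algorithms they are evidence rather than proof.

Let $\zeta_j$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_j$. Thus $\zeta_1=0$, $\zeta_2=1$, $\zeta_3=\sqrt3$ and $\zeta_4=\sqrt{3+\sqrt6}$.

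**Corollary 3 (Gaussian halfspace anchors).** *If $\zeta_j<t<\zeta_{j+1}$, then $A_0=(t,\infty)$ has order $2j+1$. Hence $\tilde O(d^{j+1/2}/\varepsilon^2)$ samples suffice for error $\varepsilon$ in polynomial time, and Theorem 5 matches this bound. Without a time limit, $O(d/\varepsilon^2)$ samples suffice.*

This gives Table 1. Since $\zeta_j\sim2\sqrt j$, the exponent of $d$ is $(\frac12+o(1))\ln(1/\gamma)$ as the anchor mass $\gamma$ tends to zero.

## 4 Related work

Blanchard et al. (2010) proved that $\pi$ can be estimated consistently under irreducibility, and that convergence can be arbitrarily slow. Scott (2015) obtained a rate under the anchor condition. Theorem 2 identifies exactly which anchor models admit a uniform rate, and shows that this rate is always parametric.

The closest efficient method is that of Ramaswamy et al. (2016). Its root-$n$ guarantee requires a kernel function that attains its global minimum on the whole support of $N$. As in Section 2.1, this is impossible for a Gaussian kernel when that support has positive volume. Otherwise their bound has a bias term, and they remark that it gives no specific rate without further assumptions. Corollary 1 removes this term. Garg et al. (2021) obtain a root-$n$ rate given a classifier whose top bin is pure, and leave open when such a classifier arises. Other identifying assumptions, such as conditional independence (Hirose et al., 2026), restrict $N$ and lie outside our setting.

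One-sided polynomials are an established tool in reliable learning, where both labels are observed (Kanade and Thaler, 2014). For Gaussian halfspaces of bias $\gamma$, Diakonikolas et al. (2024) use sign-matching polynomials in a reliable learner whose cost is $d^{O(\log(1/\gamma))}$ times a quasi-polynomial in $1/\varepsilon$. They also prove an SQ lower bound of $d^{\Omega(\log(1/\gamma))}$. Diakonikolas et al. (2026a) obtain a dependence $d^{O(m^*)}$ for Gaussian multi-index classes, in terms of an exponent $m^*$ of the class. Diakonikolas et al. (2026b) study robust learning under log-concave distributions through weak partial learners. Our notion of order is in the same spirit. Here, however, no labeled negative point is available, and we obtain the constant in the exponent together with the dependence $\varepsilon^{-2}$.

Several proof techniques are borrowed. Hybrid arguments turn tests into weak predictors in Vadhan (2017) and Kothari and Livni (2018). Step 2 in the proof of Lemma 2 adapts the minimax proof of the dense model theorem (Reingold et al., 2008), which we iterate across scales. Simulating an SQ algorithm on a reference distribution is standard (Feldman, 2017). The relaxation in Theorem 4 follows the treatment of odd-order tensors by Barak and Moitra (2016). Theorem 5 uses the hidden-direction construction and moment duality of Diakonikolas et al. (2017, 2021), and the samplewise degree of Brennan et al. (2021).

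## 5 Conclusion

We showed that, in every anchor model, the class prior can be estimated at the parametric rate exactly when the negative class can be detected. Rectified matching makes this reduction efficient for all SQ tests. For Gaussian positive data and anchors of order $k\ge2$, it also attains the exponent of the dimension given by the low-degree and SQ lower bounds. The constants in Theorems 2 and 4 are large, and we have not evaluated the estimators experimentally.

## References

- Barak, B., Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Blanchard, G., Lee, G., Scott, C. (2010). Semi-supervised novelty detection. *JMLR* 11.
- Brennan, M., Bresler, G., Hopkins, S., Li, J., Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
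- de la Peña, V., Giné, E. (1999). *Decoupling*. Springer.
- Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kane, D., Pittas, T., Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.
- Diakonikolas, I., Ren, L., Zarifis, N. (2024). Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238.
- Diakonikolas, I., Iakovidis, G., Kane, D., Ma, M. (2026a). Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- Diakonikolas, I., Kane, D., Ma, M. (2026b). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- du Plessis, M. C., Niu, G., Sugiyama, M. (2016). Class-prior estimation for learning from positive and unlabeled data. arXiv:1611.01586.
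- Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*.
- Garg, S., Wu, Y., Smola, A., Balakrishnan, S., Lipton, Z. (2021). Mixture proportion estimation and PU learning: A modern approach. *NeurIPS*.
- Hirose, Y., Narahara, A., Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191.
- Kanade, V., Thaler, J. (2014). Distribution-independent reliable learning. *COLT*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM* 45.
- Kothari, P., Livni, R. (2018). Improper learning by refuting. *ITCS*.
- Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30.
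- Ramaswamy, H., Scott, C., Tewari, A. (2016). Mixture proportion estimation via kernel embedding of distributions. *ICML*.
- Reingold, O., Trevisan, L., Tulsiani, M., Vadhan, S. (2008). Dense subsets of pseudorandom sets. *FOCS*.
- Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Vadhan, S. (2017). On learning vs. refutation. *COLT*.

## A Proofs

### A.1 Proof of Lemma 1

For $q\in\hat{\mathcal Q}$, Jensen's inequality gives $\hat P\psi(q)\ge\psi(1)=1/2$. Moreover,
$$\frac{\hat U\psi(q)}{\hat P\psi(q)}=\bar\pi+\frac{\hat N\psi(q)+\mu\psi(q)}{\hat P\psi(q)}.\tag{4}$$
Since $\hat N\psi(q)\ge0$, the lower bound follows.

For the upper bound, take $q=q_{\bar\pi}$. Condition (1) gives $(\hat N+\mu)[\psi'(q)(q-q^*)]\le1/n$. By convexity, $\psi(q)-\psi(q^*)\le\psi'(q)(q-q^*)$ pointwise. Integrating this against the nonnegative measure $\hat N$, we obtain
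$$\hat N\psi(q)+\mu\psi(q)\le\hat N\psi(q^*)+\frac1n+\mu\big[\psi(q)-\psi'(q)q+\psi'(q)q^*\big].$$
Since $\psi(u)-u\psi'(u)=-\psi'(u)^2/2$, the last term is at most $\Delta_2$. Now apply (4). ∎

### A.2 Proof of Theorem 1

Condition on the labels and the negative points. Index the positive unlabeled points as $x'_1,\dots,x'_{n_+}$, where $n_+=n\bar\pi$. The measure $\bar\pi\hat P$ is the average of $\frac1n\sum_{i\in I}\delta_{x_i}$ over all subsets $I$ of size $n_+$. For any class $\mathcal G$, Jensen's inequality and exchangeability give
$$\mathbb E\sup_{g\in\mathcal G}|\mu g|\le\frac1n\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i\le n_+}\xi_i\big(g(x'_i)-g(x_i)\big)\Big|\le2\mathfrak R_n(\mathcal G).\tag{5}$$
The argument only permutes positive points. Therefore (5) also holds for a class that depends on the data through $R$.

On $\mathcal E$, clipping $q^*$ to $[-B,B]$ does not change $\Delta_2$. The map $\psi$ is $1$-Lipschitz. For $|c|\le B$, the map $u\mapsto c\psi'(u)-\psi'(u)^2/2$ is $2B$-Lipschitz. Both maps vanish at zero. By the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), composing with such maps multiplies $\mathfrak R_n$ by at most twice the Lipschitz constant. Hence
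$$\mathbb E\Delta_1\le4\mathfrak R_n(\mathcal Q),\qquad \mathbb E[\Delta_2\mathbf 1_{\mathcal E}]\le8B\,\mathfrak R_n(\mathcal Q).$$
Apply Lemma 1 on $\mathcal E$, and bound the error by one on $\mathcal E^c$. Finally, $\mathbb E|\bar\pi-\pi|\le1/(2\sqrt n)$. ∎

### A.3 Proof of Corollary 1

Take $\mathcal Q=\{(2/\tau)(f-c):\|f\|\le1,\ |c|\le2\}$. Its members are bounded by $6/\tau$, and $\mathfrak R_n(\mathcal Q)\le6/(\tau\sqrt n)$. It contains the certificate $(2/\tau)(h-Ph+\tau)$, so Theorem 1 gives the bound. The optimization can be restricted to the span of the kernel functions at the data.

If $\operatorname{supp}P\not\subseteq\operatorname{supp}N$, there is a continuous, compactly supported $g$ that vanishes on $\operatorname{supp}N$ and has $Pg>0$. The Gaussian kernel space is dense in $C_0(\mathbb R^d)$, so it contains $h$ with $\|h-g\|_\infty\le Pg/3$. Then $Ph-h\ge Pg/3$ on $\operatorname{supp}N$. It remains to normalize $h$. ∎

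### A.4 Proof of Lemma 2

All functions and measures in this proof live on the finite support of $R$. Put $s=2m$. For a list $S$ of points, let $\mathcal F(S)$ consist of the functions obtained from $\pm T$ by fixing all but one argument at points of $S$.

For an integer $K\ge2$, let $S,S_1,S_2,\dots$ be independent lists of $sK$ draws from $R$. Put $\ell=\lceil\log K\rceil$ and $L=\ell^3$. For functions $f_1,\dots,f_L$, let $E(f_1,\dots,f_L)$ be the largest set of the form $\{\sum_lf_l>u\}$ with $R$-mass at most $2\ell^{-6}$. Define two seminorms on signed measures:
$$\|\sigma\|_K=\mathbb E\max_{f\in\mathcal F(S)}\sigma f,\qquad [\sigma]_K=\mathbb E\max_{f_l\in\mathcal F(S_l),\ l\le L}\big|\sigma\big(E(f_1,\dots,f_L)\big)\big| .$$
The first is nondecreasing in $K$. Since $\hat P\le2R$, we have $[\hat P]_K\le4\ell^{-6}$.

Fix $K^*=K^*(m,a)$ so large that $28m2^s/\log K^*\le a/2$ and, for all $K>K^*$,
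$$2e^{-\ell/2}\le\ell^{-7},\qquad \ell^7<K,\qquad \lceil\log\ell^7\rceil\le\ell/2 .$$

**Step 1.** We show that any distributions $\nu',\nu''\le KR$ satisfy
$$|\Gamma(\nu')-\Gamma(\nu'')|\le m2^s\|\nu'-\nu''\|_K.\tag{6}$$
Replace the $m$ factors $\nu'$ by $\nu''$ one at a time. Each difference has the form $\mathbb E(\nu'-\nu'')f$, where $f$ is obtained from $T$ by drawing the other $s-1$ arguments independently from $\hat P$, $\nu'$ or $\nu''$.

Each of these three distributions is at most $KR$. Rejection sampling from a block of $K$ draws of $R$ therefore produces an exact draw from it with probability $1-(1-1/K)^K\ge1/2$. Using one block of $S$ for each argument gives $\|\nu'-\nu''\|_K\ge2^{-s}\mathbb E|(\nu'-\nu'')f|$. This proves (6).

**Step 2.** We show that, for $K>K^*$ and every distribution $\nu$, there is a distribution $\tilde\nu\le\ell^7R$ with
$$\|\nu-\tilde\nu\|_K\le2[\nu-\hat P]_K+7/\ell.\tag{7}$$
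The seminorm $\|\cdot\|_K$ is the support function of the compact convex set of all means $\mathbb EF$, where $(S,F)$ is a random pair with $F\in\mathcal F(S)$. By the minimax theorem, some such $f=\mathbb EF$ satisfies
$$\min_{\tilde\nu\le\ell^7R}\|\nu-\tilde\nu\|_K=\min_{\tilde\nu\le\ell^7R}(\nu-\tilde\nu)f .$$
Choose a value $t$ of $f$ with $R(f>t)\le\ell^{-7}\le R(f\ge t)$. Taking $\tilde\nu=R(\,\cdot\mid f\ge t)$ and using $|f|\le1$ bounds the minimum by
$$\nu f-t\le2/\ell+2\nu(f>t+2/\ell).\tag{8}$$

Draw $L$ independent copies $(S_l,F_l)$, and let $\bar F$ be the average of the $F_l$. At each point, Hoeffding's inequality gives $\Pr(|\bar F-f|\ge1/\ell)\le2e^{-\ell/2}\le\ell^{-7}$. The set $H=\{\bar F>t+1/\ell\}$ therefore satisfies
$$\mathbb ER(H)\le2\ell^{-7},\qquad \mathbb E\nu(H)\ge\nu(f>t+2/\ell)-\ell^{-7}.$$
By Markov's inequality, $R(H)\le2\ell^{-6}$ with probability at least $1-1/\ell$. In that case $H\subseteq E(F_1,\dots,F_L)$. Consequently,
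$$\nu(f>t+2/\ell)\le[\nu]_K+2/\ell\le[\nu-\hat P]_K+4\ell^{-6}+2/\ell .$$
Substituting this into (8) proves (7).

**Step 3.** We iterate across scales. Let $K_0=2n$, $\ell_j=\lceil\log K_j\rceil$ and $K_{j+1}=\ell_j^7$. Stop at the first $J$ with $K_J\le K^*$. The $\ell_j$ at least halve at each step, so $\sum_{j<J}1/\ell_j\le2/\log K^*$. Define
$$\|\sigma\|_*=\|\sigma\|_{K_J}+\sum_{j<J}[\sigma]_{K_j}.$$
Let $\mathcal B$ be the compact, convex, symmetric set whose support function is $\|\cdot\|_*$. Since $\|\hat P\|_*\le1+\sum_{j<J}4\ell_j^{-6}\le2$, property 1 holds.

Every distribution $\nu$ satisfies $\nu\le K_0R$. Put $\nu_0=\nu$. For $j<J$, apply Step 2 to $\nu$ at scale $K_j$. This gives $\nu_{j+1}\le K_{j+1}R$ with
$$\|\nu-\nu_{j+1}\|_{K_j}\le\epsilon_j:=2[\nu-\hat P]_{K_j}+7/\ell_j .$$
With $\epsilon_{-1}=0$, monotonicity in $K$ yields
$$\|\nu_j-\nu_{j+1}\|_{K_j}\le\epsilon_{j-1}+\epsilon_j,\qquad \|\nu_J-\hat P\|_{K_J}\le\epsilon_{J-1}+\|\nu-\hat P\|_{K_J}.$$
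Summing (6) along the chain $\nu_0,\dots,\nu_J,\hat P$ gives
$$|\Gamma(\nu)-\Gamma(\hat P)|\le m2^s\big(4\|\nu-\hat P\|_*+28/\log K^*\big),$$
which proves property 3.

**Step 4.** Let $\sigma=\frac1n\sum_i\xi_i\delta_{x_i}$. For a finite class $\mathcal G$, the sub-Gaussian maximal inequality gives
$$\mathbb E_\xi\max_{g\in\mathcal G}|\sigma g|\le\Big(2\log(2|\mathcal G|)\max_g\hat Pg^2/n\Big)^{1/2}.$$
We have $|\mathcal F(S)|\le2s(sK)^s$, so $\mathbb E_\xi\|\sigma\|_{K_J}\le C/\sqrt n$. The sets defining $[\cdot]_{K_j}$ number at most $\exp(C\ell_j^4)$, and each has $\hat P$-mass at most $4\ell_j^{-6}$. Hence $\mathbb E_\xi[\sigma]_{K_j}\le C/(\ell_j\sqrt n)$. Summing over $j<J$ proves property 2. ∎

### A.5 Proof of Theorem 2

Suppose that $r_m<1/2$. After clipping and averaging over internal randomness, some $[0,1]$-valued estimator $T$ has error at most $1/2-a$ on all instances, where $a>0$. Considering $\pi=1$ and $\pi=0$ gives (3). This proves the first assertion.

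For the lower bound, fix $P$ and $N$, and compare $\pi=1/2$ with $\pi=1/2+1/(4\sqrt n)$. Even when the labels are revealed, the Kullback–Leibler divergence between the two experiments is bounded by an absolute constant. Le Cam's two-point method gives $r_n\ge c/\sqrt n$.

For the upper bound, assume (3). Take $\mathcal B$ and $C$ from Lemma 2, and put $\tau=a/(2C)$. Define
$$\mathcal Q=\{(f-c)/\tau:f\in\mathcal B,\ |c|\le3\},\qquad \tilde\pi=\min_{q\in\hat{\mathcal Q}}\frac{\hat U\psi(q)}{\hat P\psi(q)} .$$
The constant function $1$ is feasible, so $\tilde\pi\in[0,1]$.

Consider $\hat P^{2m}T$, and also $\hat P^mT(\cdot,y)$ for each of the at most $n^m$ tuples $y$ of negative points. These V-statistics have bias at most $2m^2/n$ and bounded differences at most $2m/n$. By McDiarmid's inequality and a union bound, all of them are within $a/2$ of their population values with probability $1-O(1/n)$. Here and below, constants depend only on $m$ and $a$.

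The negative points lie outside $A$ almost surely. Thus every distribution $\nu$ on them is an admissible negative class, and (3) applies to it. On the above event, $\Gamma(\hat P)-\Gamma(\nu)\ge a$ for all such $\nu$. Property 3 then gives $\max_{f\in\mathcal B}(\hat P-\nu)f\ge\tau$.

By the minimax theorem, a single $f\in\mathcal B$ satisfies $f\le\hat Pf-\tau$ at every negative point. By property 1, $q^*=(f-\hat Pf+\tau)/\tau$ belongs to $\hat{\mathcal Q}$, and $\hat N\psi(q^*)=0$. If there are no negative points, take $q^*=1$.

On this event, (4) gives $|\tilde\pi-\bar\pi|\le2\Delta_1$. The class $\mathcal Q$ depends on the data only through $R$. Therefore (5), contraction and property 2 give $\mathbb E\Delta_1=O(n^{-1/2})$. Adding $\mathbb E|\bar\pi-\pi|\le1/(2\sqrt n)$ completes the proof. ∎

### A.6 Proof of Theorem 3

Simulate the test using positive data only. Answer each query $\phi$, for both $P$ and $U$, with its mean over $O(\tau^{-2}\log(2M))$ fresh auxiliary points. With probability at least $11/12$, all answers are within $\tau/2$ of $P\phi$. Let $\omega$ denote the randomness of one run, and let $\mathcal F_\omega$ be the convex hull of its queries and their negatives.

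Condition on the negative points, and fix a distribution $\nu$ on them. Let $G$ be the event that all answers are accurate in the above sense and all queries satisfy $|P\phi-\nu\phi|\le\tau/2$. On $G$, the answers are valid for both $U=P$ and $U=\nu$, so the output is wrong for one of them. Hence $\Pr(G)\le2/3$. With probability at least $1/3-1/12=1/4$, some query therefore has $|P\phi-\nu\phi|>\tau/2$. It follows that
$$\mathbb E_\omega\max_{f\in\mathcal F_\omega}(P-\nu)f\ge\tau/8 .$$

The measurable selections $\omega\mapsto f_\omega\in\mathcal F_\omega$ form a convex set, and $\nu$ ranges over a finite-dimensional simplex. By the minimax theorem, one selection satisfies $\mathbb E_\omega[Pf_\omega-f_\omega(y)]\ge\tau/9$ at every negative point $y$.

Make $L=O(\tau^{-2}\log n)$ independent runs, which the assumption on $n$ permits, and put $\bar f=\frac1L\sum_lf_{\omega_l}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $\bar f\le P\bar f-\tau/10$ at every negative point.

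Use (2) with the class
$$\mathcal Q=\Big\{\frac{20}\tau\Big(\frac1L\sum_{l=1}^Lf_l-c\Big):f_l\in\mathcal F_{\omega_l},\ |c|\le2\Big\}.$$
This class is computed from the runs alone, and linear optimization over $\hat{\mathcal Q}$ is a linear program. Its members are bounded by $B=60/\tau$. The maximal inequality, applied to each run separately, gives $\mathfrak R_n(\mathcal Q)=O(\tau^{-1}\sqrt{\log(2M)/n})$.

The function $q^*=(20/\tau)(\bar f-P\bar f)+2$ belongs to $\mathcal Q$. It satisfies $\mathbb E\hat N\psi(q^*)\le B/n$ and $\Pr(\hat Pq^*<1)\le B^2/n$. If there are no negative points, take $q^*=2$. Theorem 1, applied conditionally on the runs, gives the claim. ∎

### A.7 Proof of Theorem 4

Write $\Lambda$ for a factor $C(\log n)^C$ that may grow from line to line. We may assume that $n$ is large and $n\ge\Lambda d^{k/2}$, since otherwise the estimate $1/2$ suffices. We use three standard facts.

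**(F1)** For log-concave $P$, a polynomial $g$ of degree at most $k$, and $p\ge2$, we have $\|g\|_{L_p(P)}\le(Cp)^k\|g\|_{L_2(P)}$ (Carbery and Wright, 2001). Thus $P(|g|>\Lambda\|g\|_{L_2(P)})\le n^{-10}$.

**(F2)** Let $v_1,\dots,v_n$ be i.i.d. vectors of dimension at most $n^3$, with $\|v_i\|^2\le H$. Let $\Sigma$ and $\hat\Sigma$ be their population and empirical second-moment matrices, and put $\lambda=CH\log n/n$. With probability at least $1-n^{-5}$,
$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq2(\Sigma+\lambda I).$$
This is the matrix Chernoff bound (Tropp, 2015) applied to $(\Sigma+\lambda I)^{-1/2}(v_iv_i^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}$.

**(F3)** Symmetric $p\times p$ matrices satisfy $\mathbb E\|\sum_i\xi_iA_i\|\le\sqrt{2\log(2p)}\,\|\sum_iA_i^2\|^{1/2}$ (Tropp, 2015). Also, with an independent copy $\xi'$ of $\xi$,
$$\mathbb E\Big\|\sum_{i\ne l}\xi_i\xi_lA_{il}\Big\|\le C\,\mathbb E\Big\|\sum_{i\ne l}\xi_i\xi'_lA_{il}\Big\|$$
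(de la Peña and Giné, 1999).

**Step 1: basis functions.** Let $j=\lfloor k/2\rfloor$. Let $\varphi(x)\in\mathbb R^b$ and $\chi(x)\in\mathbb R^{b_0}$ be bases of the polynomials of degree at most $j$ and at most $k-2j$, respectively. Choose both to be orthonormal on a first auxiliary sample of size $n$. The dimensions satisfy
$$b\sqrt{b_0}\le Cd^{k/2},\qquad b_0\le Cd^{k/2}.$$

By (F1), a $P$-orthonormal basis of size $b$ has squared Euclidean norm at most $\Lambda b$ outside a set of probability $n^{-9}$. Setting the basis to zero on that set changes its second-moment matrix by $O(n^{-4})$ in operator norm, by Cauchy–Schwarz and (F1) with $p=4$. Now (F2) applies with $\lambda\le1/10$. It shows that, with probability $1-O(n^{-5})$,
$$\tfrac13I\preceq P\varphi\varphi^\top\preceq3I,$$
and the same holds for $\chi$. Condition on this event.

By (F1), $\|\varphi\|^2\le\Lambda b$ and $\|\chi\|^2\le\Lambda b_0$ outside a set of $P$-probability $2n^{-9}$. Set both bases to zero wherever one of these inequalities fails, and set $q^*$ to zero there too. This preserves $q^*\le0$ $N$-a.s.

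**Step 2: the model.** Put $v=\varphi\otimes\varphi$, and let $\hat\Sigma$ be its second-moment matrix on a second auxiliary sample. Let $\mathcal Q_0$ consist of the functions $\chi(x)^\top Qv(x)$ for which there are matrices $W,Z$ with
$$\begin{pmatrix}W&Q\\Q^\top&Z\end{pmatrix}\succeq0,\qquad \operatorname{tr}W\le1,\qquad \operatorname{tr}Z\le1,\qquad \langle Z,\hat\Sigma\rangle\le1,$$
where the $b^2\times b^2$ matrix $Z$ is invariant under all permutations of its four indices. This class is convex and symmetric. It is described by a semidefinite program of dimension $O(n^2)$.

Writing the block matrix as a Gram matrix and applying Cauchy–Schwarz gives, for every matrix $G$,
$$\langle Q,G\rangle^2\le\operatorname{tr}(GZG^\top).\tag{9}$$
In particular $\|Q\|_F\le1$, so the members of $\mathcal Q_0$ are bounded everywhere by $\Lambda n$. By Section 2.3, the estimator (2) with $\mathcal Q=\Lambda\mathcal Q_0$ runs in polynomial time.

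**Step 3: the model contains $q^*$.** Discard dependent linear forms, and normalize the remaining ones affinely so that their law is isotropic. Their density is log-concave, and hence bounded below by some $c(r)>0$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Since $P(q^*)^2\le\kappa$, the coefficients of $q^*$ in these coordinates are bounded by a constant.

Every monomial of degree at most $k$ factors as $p_0p_1p_2$, with degrees at most $k-2j$, $j$ and $j$. Moreover, $4p_1p_2=(p_1+p_2)^2-(p_1-p_2)^2$. Thus $q^*$ is a sum of boundedly many terms $(w^\top\chi)(u^\top\varphi)^2$. By (F1) and Step 1, $\|w\|,\|u\|\le C$.

By (F1), with probability $1-O(n^{-9})$ each $(u^\top\varphi)^4$ is at most $\Lambda$ on the second auxiliary sample. The outer product of the vector $(w,u\otimes u)$ with itself, divided by $\Lambda$, is then a feasible block matrix. Hence $q^*\in\Lambda\mathcal Q_0$.

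Condition on this event, and on the event of (F2) for $\hat\Sigma$.

**Step 4: complexity.** Write $\varphi_i,\chi_i,v_i$ for the values at $x_i$. Put $X_i=\varphi_i\varphi_i^\top$ and $c_{il}=\chi_i^\top\chi_l$. With probability $1-O(n^{-5})$,
$$\sup_Z\sum_iv_i^\top Zv_i\le\Lambda(n+b^2),\qquad \Big\|\sum_iX_i^2\Big\|\le\Lambda nb,\qquad \max_{i\ne l}|c_{il}|\le\Lambda\sqrt{b_0}.\tag{10}$$
The first bound follows from the constraints on $Z$ and from (F2) for both samples, with $\lambda=\Lambda b^2/n$. The second follows from $X_i^2\preceq\Lambda bX_i$ and (F2). The third follows from (F1), applied conditionally on $x_l$.

Assume (10), and apply (9) to $G=\sum_i\xi_i\chi_iv_i^\top$. The symmetry of $Z$ gives $v_i^\top Zv_l=\langle Z,X_i\otimes X_l\rangle$. Since $Z\succeq0$ and $\operatorname{tr}Z\le1$, separating the terms with $i=l$ gives
$$\sup_{q\in\mathcal Q_0}\Big(\sum_i\xi_iq(x_i)\Big)^2\le\Lambda b_0(n+b^2)+\Big\|\sum_{i\ne l}\xi_i\xi_lc_{il}X_i\otimes X_l\Big\|.\tag{11}$$
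The first term is at most $\Lambda nd^{k/2}$, because $b_0b^2\le Cd^k$ and $n\ge d^{k/2}$.

For the second term, put $Y_i=\sum_{l\ne i}\xi'_lc_{il}X_l$ and $\rho^2=\|\sum_iX_i^2\|$. Note that $\|\sum_iX_i^2\otimes Y_i^2\|\le\rho^2\max_i\|Y_i\|^2$. By (F3), the expectation of the second term is at most
$$C\,\mathbb E\Big\|\sum_i\xi_iX_i\otimes Y_i\Big\|\le\Lambda\rho\,\mathbb E\max_i\|Y_i\|\le\Lambda\rho^2\max_{i\ne l}|c_{il}|\le\Lambda nb\sqrt{b_0}.$$
The middle inequality applies (F3) to the block-diagonal matrix with blocks $Y_i$.

Thus (11) has expectation at most $\Lambda nd^{k/2}$. The failure of (10) contributes negligibly, since $\mathcal Q_0$ is bounded by $\Lambda n$. We conclude that $\mathfrak R_n(\mathcal Q)\le\Lambda\sqrt{d^{k/2}/n}$.

Finally, apply Theorem 1 with $B=\Lambda$. By (F1) and Chebyshev's inequality, $\Pr(\mathcal E^c)=O(1/n)$. The excluded auxiliary events add $O(n^{-5})$ to the error. ∎

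### A.8 Proof of Corollary 2

First let $P_0$ be a law on $\mathbb R$ with exponential tails, and suppose that $P_0(u,\infty)>0$. We claim that some polynomial is nonpositive on $(-\infty,u]$ and has positive mean.

Otherwise, by separation, every finite moment vector of $P_0$ lies in the closed convex hull of the moment vectors of points of $(-\infty,u]$. There are then laws on $(-\infty,u]$ whose moments converge to those of $P_0$. Since $P_0$ is determined by its moments, these laws converge weakly to $P_0$. This contradicts $P_0(u,\infty)>0$.

For uniformity, project onto the normal of the halfspace, standardize, and shrink the anchor to mass exactly $\gamma$. If the corollary fails, there are standardized log-concave laws $P_i$ and thresholds $t_i$, with $P_i(t_i,\infty)=\gamma$, for which no polynomial nonpositive on $(-\infty,t_i]$ is a certificate with $k,\kappa\le i$.

These laws have densities bounded by one and uniformly exponential tails, and the $t_i$ are bounded. Along a subsequence, $t_i\to t$ and $P_i\to P_0$, both weakly and in all moments. Moreover, $P_0[t+\gamma/2,\infty)\ge\gamma/2$. Apply the claim with $u=t+\gamma/4$, and scale the polynomial to have mean $3$. It is a certificate with bounded second moment for all large $i$, which is a contradiction. ∎

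### A.9 Proof of Theorem 5

Let $Y\sim\mathcal N(0,I_r)$. On polynomials of degree less than $k$, consider the functionals $q\mapsto\mathbb E[g(Y)q(Y)]$, where $g\ge0$ is bounded and vanishes on $A_0$. They form a convex cone.

This cone contains the functional $q\mapsto\mathbb Eq(Y)$. Otherwise, finite-dimensional separation gives a nonzero $q$ with $\mathbb E[gq]\le0\le\mathbb Eq$ for every such $g$. Then $q\le0$ a.e. outside $A_0$, contrary to the definition of order.

Take the corresponding $g$, and put $h=g-1$ and $h_V(x)=h(V^\top x)$. The Hermite expansion of $h$ has no terms of degree less than $k$. For $0<\varepsilon\le1$, the distribution $U_V=(1+\varepsilon h_V)P$ is an instance with $\pi=1-\varepsilon$. We compare it with $U=P$, which has $\pi=1$.

Let $V,V'$ be independent and uniformly distributed. Taking the singular value decomposition of $V^\top V'$ and expanding in Hermite polynomials gives $|P(h_Vh_{V'})|\le\|h\|_2^2\|V^\top V'\|^k$. For $p\ge2$, each entry of $V^\top V'$ has $L_p$-norm at most $\sqrt{p/d}$. Therefore, for every integer $s\ge1$,
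$$\big\|\mathbb E_Vh_V^{\otimes s}\big\|_{L_2(P^s)}^2=\mathbb E\big[P(h_Vh_{V'})\big]^s\le\|h\|_2^{2s}(r^2ks/d)^{ks/2}.\tag{12}$$

**(a)** The likelihood ratio, averaged over $V$, equals
$$\sum_{S\subseteq[n]}\varepsilon^{|S|}\,\mathbb E_V\prod_{i\in S}h_V(x'_i).$$
Under $U=P$ these terms are orthogonal, and those with $|S|>D$ are orthogonal to the estimator $F$. Write $\mathbb E_0$ for expectation under $U=P$, and $\mathbb E_1$ for expectation under the averaged alternative. By Cauchy–Schwarz and (12),
$$(\mathbb E_1F-\mathbb E_0F)^2\le\operatorname{Var}_0(F)\sum_{s=1}^D\binom ns\varepsilon^{2s}\|h\|_2^{2s}\Big(\frac{r^2ks}d\Big)^{ks/2}\le\operatorname{Var}_0(F)\sum_{s\ge1}\Big(\frac{Cn\varepsilon^2D^{k/2-1}}{d^{k/2}}\Big)^s .$$
Choose the largest $\varepsilon\le1$ for which the last base is at most $1/2$. If $F$ has root mean squared error at most $\rho$ on all instances, then $|\mathbb E_1F-\mathbb E_0F|\ge\varepsilon-2\rho$ and $\operatorname{Var}_0(F)\le\rho^2$. Hence $\rho\ge\varepsilon/3$.

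**(b)** Fix the algorithm's coins and answer every query with $P\phi$. This fixes the $M$ queries. For even $s$, Cauchy–Schwarz and (12) give
$$\mathbb E_V\big[P(\phi h_V)\big]^s=\big\langle\phi^{\otimes s},\mathbb E_Vh_V^{\otimes s}\big\rangle\le\|h\|_2^s(r^2ks/d)^{ks/4}.$$
Take $s=2\lceil\log(3M)\rceil$. By Markov's inequality and a union bound, with probability at least $2/3$ over $V$, all queries satisfy
$$|U_V\phi-P\phi|\le C\varepsilon\big(\log(2M)/d\big)^{k/4}.$$
Choose the largest $\varepsilon\le1$ for which this bound is at most $n^{-1/2}$. The answers are then valid for both $P$ and $U_V$.

The output is at distance at least $\varepsilon/2$ from $1$ or from $1-\varepsilon$. One of these cases has probability at least $1/2$ over the coins. Averaging over $V$ in the second case, we obtain an instance on which the error is at least $\varepsilon/2$ with probability at least $1/3$. ∎

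### A.10 Proof of Corollary 3

Gauss quadrature at the zeros of $\mathrm{He}_i$ has positive weights and is exact up to degree $2i-1$. The polynomial
$$q(z)=(z-t)\Big(\frac{\mathrm{He}_{j+1}(z)}{z-\zeta_{j+1}}\Big)^2$$
has degree $2j+1$ and is nonpositive on $(-\infty,t]$. It vanishes at every zero of $\mathrm{He}_{j+1}$ except $\zeta_{j+1}$, where it is positive. Its Gaussian mean is therefore positive.

Conversely, let $q$ have degree at most $2j$ and be nonpositive on $(-\infty,t]$. Its coefficient $c$ of $z^{2j}$ is nonpositive. Apply the $j$-point rule, with nodes $z_i<t$ and weights $w_i$, to $q-c\,\mathrm{He}_j^2$. This gives
$$\mathbb Eq=c\,j!+\sum_{i=1}^jw_iq(z_i)\le0 .$$
Equality forces $c=0$ and a double zero at each of the $j$ nodes, so that $q=0$. The order is thus $2j+1$, and Theorems 4 and 5 apply.

Without a time limit, let $\gamma$ be the anchor mass, and minimize $\hat U(H)/\hat P(H)$ over halfspaces $H$ with $\hat P(H)\ge\gamma/2$. Let $\delta$ be the largest deviation of $\hat P$ or $\hat U$ over halfspaces. The VC inequality gives $\mathbb E\delta=O(\sqrt{d/n})$. We have $\hat U(H)-\pi\hat P(H)\ge-2\delta$ for every $H$. For the anchor this quantity is at most $2\delta$, and the anchor is feasible when $\delta\le\gamma/2$. The error is therefore at most $4\delta/\gamma$, a bound that also holds trivially when $\delta>\gamma/2$. ∎
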